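# The Coupling Threshold for Affine Variational Inequalities with Small Benders Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider affine variational inequalities on polytopes that split into blocks of fixed dimension once $m$ coupling variables are fixed. No monotonicity is assumed, and the number of blocks is arbitrary. For $m=1$ and rational data, we give a decomposition method that finds an exact solution in polynomial time. For $m=2$ the problem is PPAD-hard, even when every block has a bounded number of variables and constraints. Hardness carries over to variational equilibria of two-player risk-averse stochastic games with shared constraints and one here-and-now variable per player, even if the risk-neutral game is strongly monotone. Finally, for box-constrained problems with any fixed $m$, a Gaussian perturbation of the data allows a decomposition method to find an exact solution in polynomially many arithmetic operations, with high probability.

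**Keywords** Variational inequalities · Benders decomposition · PPAD · smoothed analysis · stochastic Nash games

**Mathematics Subject Classification** 90C33 · 90C60 · 49M27

## 1 Introduction

Benders decomposition [3] is meant for problems that become easy when a few variables are fixed. The model case is the linear program

$$\min\ \langle c,z\rangle+\sum_{\omega=1}^W\langle c_\omega,x_\omega\rangle\quad\text{s.t.}\quad A_\omega x_\omega+B_\omega z\le d_\omega,\quad \omega=1,\dots,W.$$

For a given $z$, each block is solved separately and reports a marginal cost $B_\omega^\top\mu_\omega$, where $\mu_\omega$ is its multiplier. The master program looks for a point $z$ at which these marginal costs cancel $c$.

The same description applies to a variational inequality $\mathrm{VI}(T,S)$, which asks for $\bar u\in S$ such that $\langle T(\bar u),u-\bar u\rangle\ge0$ for all $u\in S$. Luna, Sagastizábal and Solodov [16] developed Benders methods for such problems. They allow nonmonotone mappings, with a view to decomposing risk-averse games along scenarios. Their convergence theorem is asymptotic, and their master program is a VI in all the original variables. This leaves open a basic question: *without monotonicity, do small blocks and few coupling variables make a VI tractable?*

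The difficulty is that a nonmonotone block can report several isolated marginal costs for the same $z$. The master must choose one for each block, and there may be exponentially many combinations. For affine problems with bounded blocks of fixed dimension, we show that the choice can be made in polynomial time if $z$ is scalar, and is PPAD-hard as soon as $z\in\mathbb R^2$. For box constraints and any fixed dimension of $z$, the difficulty disappears with high probability under random perturbation.

Section 2 specifies the problems and discusses earlier work. Sections 3 and 4 treat one and two coupling variables, respectively. Section 5 deals with perturbed data, and Section 6 contains concluding remarks.

We use the following terminology. Except in Section 5, data are rational and time is measured in bit operations. PPAD is the class of search problems for which finding a Nash equilibrium of a bimatrix game is complete [7]. A polynomial algorithm for one PPAD-hard problem would give one for the whole class. We write $[s]_a=\max\{-a,\min\{s,a\}\}$ for $a\ge0$. Norms without a subscript are Euclidean. Auxiliary notation is local to each section.

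## 2 Block-structured variational inequality framework

Consider $\mathrm{VI}(F_P,S_P)$ with

$$\begin{aligned}F_P(x,z)&=\big(F_1(x_1),\dots,F_W(x_W),G(z)\big),\\ S_P&=\{(x,z):(x_\omega,z)\in K_\omega,\ \omega=1,\dots,W\},\\ K_\omega&=\{(x_\omega,z)\in\mathbb R^n\times\mathbb R^m:A_\omega x_\omega+B_\omega z\le d_\omega\}.\end{aligned}\tag{1}$$

The mappings are affine, each $K_\omega$ is bounded, and $S_P\neq\emptyset$. Hence a solution exists. We denote this class by $\mathcal P(m,n)$. It is the affine, block-diagonal case of the problem studied in [16].

We also consider two-stage problems (cf. [8]) on the box $[0,1]^{Wn+m}$, whose mapping has the components

$$w_\omega=M_\omega x_\omega+N_\omega z+c_\omega\quad(\omega=1,\dots,W),\qquad w_0=Qz+e+\sum_\omega C_\omega x_\omega.\tag{2}$$

Here $w_\omega$ corresponds to $x_\omega$, and $w_0$ to $z$. This class is denoted by $\mathcal B(m,n)$. It embeds in $\mathcal P(m,n+m)$, with $2n+4m$ constraints per block: give each block a copy $\zeta_\omega=z$, and put

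$$F_\omega(x_\omega,\zeta_\omega)=(M_\omega x_\omega+N_\omega\zeta_\omega+c_\omega,\ C_\omega x_\omega),\qquad G(z)=Qz+e.$$

Benders methods for VIs were proposed in [13,15,16], without polynomial bounds for nonmonotone problems. Affine VIs without block structure are PPAD-hard even on simple sets; see [1]. The closest structured results that we know concern games on graphs and planar fixed points. Two-action games on paths and cycles are polynomially solvable [11], while hardness holds for bounded pathwidth [11] and for paths with a large constant number of actions [10]. Those hard instances are long chains, so fixing a bounded number of variables leaves pieces of unbounded size. Similarly, Mehta's planar fixed point problem [18] has two outer variables, but its whole circuit forms one large block. For tree polymatrix games with a bounded number of actions, approximate equilibria can be computed efficiently [19].

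Our contributions are the following.

1. For fixed $n$, the class $\mathcal P(1,n)$ is solvable exactly in polynomial time (Theorem 1).
2. There is an absolute constant $n_0$ such that $\mathcal B(2,n_0)$ is PPAD-complete (Theorem 2). The blocks interact only through two sums, so a computation cannot be passed along a chain as in [10,11].
3. For all fixed $m$ and $n$, the class $\mathcal B(m,n)$ has polynomial smoothed complexity, in the high-probability sense (Theorem 3). For general bimatrix games, smoothed polynomial time would put PPAD in randomized polynomial time [7].

## 3 Decomposition with one coupling variable

Let $m=1$. The projection of $S_P$ onto the $z$-axis is an interval $[a,b]$, found by linear programming. We append $a\le z\le b$ to each $K_\omega$, which does not change $S_P$. Every $K_\omega$ then projects onto $[a,b]$.

### 3.1 Benders subproblem

Put $G_1=G$ and $G_\omega=0$ for $\omega>1$. Define

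$$\Gamma_\omega=\big\{(x_\omega,z,y):\ y\in\mathbb R,\ (x_\omega,z)\text{ solves }\mathrm{VI}\big((F_\omega,G_\omega-y),K_\omega\big)\big\}.$$

By the KKT conditions, this means that $x_\omega$ solves the block for the fixed $z$, with a multiplier $\mu_\omega$ such that $y=G_\omega(z)+B_\omega^\top\mu_\omega$. Adding the inequalities of all blocks shows that $(x,z)$ solves (1) whenever

$$(x_\omega,z,y_\omega)\in\Gamma_\omega\ \text{ for all }\omega,\qquad\sum_\omega y_\omega=0.\tag{3}$$

Each subproblem will report a path in $\Gamma_\omega$.

**Proposition 1** *For fixed $n$, one can compute in polynomial time a polygonal path in $\Gamma_\omega$ that starts with $z=a$, $y<0$ and ends with $z=b$, $y>0$.*

*Proof* We drop the index $\omega$. If $(x,z,y)\in\Gamma$, then $(x,z)$ minimizes the linear function $(\xi,\zeta)\mapsto\langle F(x),\xi\rangle+(G(z)-y)\zeta$ on $K$.

Enumerate the vertices of $K$. They give a bound $V$ for $|\langle F(x),\xi-\xi'\rangle+G(z)(\zeta-\zeta')|$ over triples of points of $K$. If $a<b$, let $\gamma$ be the least positive difference between $z$-coordinates of vertices, and put $Y=1+V/\gamma$. For $y=Y$, no vertex with $\zeta<b$ is a minimizer, so $z=b$. Likewise, $y=-Y$ implies $z=a$. If $a=b$, take $Y=1$.

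Browder's theorem [5] states that for a continuous $f:[-Y,Y]\times K\to K$, with $K$ nonempty, compact and convex, the set $\{(y,u):f(y,u)=u\}$ has a connected subset meeting both $y=-Y$ and $y=Y$. Apply it to the projection onto $K$ of $(x,z)-(F(x),G(z)-y)$. We obtain such a subset of $\Gamma\cap\{|y|\le Y\}$.

The latter set is a union of polynomially many polytopes. Indeed, by Carathéodory's theorem it suffices to choose at most $n+1$ constraints of $K$, require them to be active, and require $-(F(x),G(z)-y)$ to lie in the cone of their normals. Linear programming gives the intersection graph of these polytopes. By connectedness, the graph contains a chain from a polytope meeting $y=-Y$ to one meeting $y=Y$. Choose rational points at the two ends and in the consecutive intersections, and join them by segments. □

### 3.2 Benders master program

The coordinate $z$ need not be monotone along the paths. Traversing them all with a common value of $z$ is the mountain climbing problem [14,21], and the joint route can be exponentially long in $W$. We find a zero of $\sum_\omega y_\omega$ without following that route.

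Call the $z$-coordinates of the vertices of all the paths *heights*. Subdivide the paths so that consecutive vertices have equal or adjacent heights. Let $\Lambda$ be the resulting total number of segments, which is polynomial. Repeated visits to a point count as different vertices.

A *position* $p=(p_1,\dots,p_W)$ consists of one vertex of each path, all at the same height. Let $y(p)$ be the sum of their $y$-coordinates. A pair $(p,q)$ of positions is a *bracket* if, for every $\omega$, the portion of path $\omega$ between $p_\omega$ and $q_\omega$ stays between the heights of $p$ and $q$. Portions may be traversed in either direction. The *size* of a bracket is the total number of segments in its portions. It is *active* if exactly one of $y(p)$, $y(q)$ is negative.

**Algorithm 1 (Master program for one coupling variable)**

1. Let $p$ and $q$ consist of the first and the last vertices of the paths.
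2. If $p$ and $q$ have the same height, move from $p$ to $q$ one block at a time. Otherwise, if every portion is a single segment, interpolate linearly from $p$ to $q$. In either case, return a point of this motion with $\sum_\omega y_\omega=0$.
3. Suppose that, possibly after exchanging $p$ and $q$, some portion contains a vertex $p'_\omega\ne p_\omega$ at the height of $p$. Put $p'_\nu=p_\nu$ for $\nu\ne\omega$. Let $r_\omega$ be a vertex between $p_\omega$ and $p'_\omega$ whose height is farthest from that of $p$. For $\nu\ne\omega$, let $r_\nu$ be the first vertex at that height on the way from $p_\nu$ to $q_\nu$. Replace $(p,q)$ by an active pair among $(p,r)$, $(r,p')$, $(p',q)$, and go to Step 2.
4. Otherwise, for each $\omega$ let $r_\omega$ be the vertex following $p_\omega$ in its portion. Replace $(p,q)$ by an active pair among $(p,r)$, $(r,q)$, and go to Step 2.

**Theorem 1** *Algorithm 1 returns a solution of (3) after at most $\Lambda$ replacements. Hence, for every fixed $n$, the class $\mathcal P(1,n)$ is solvable exactly in polynomial time.*

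*Proof* The initial pair is an active bracket. In Steps 3 and 4 the candidate pairs form a chain from $p$ to $q$, so one of them is active. We check that they are all brackets of smaller size.

In Step 3, the height of $r_\omega$ lies between those of $p$ and $q$, so each $r_\nu$ exists. The extremal choice of $r_\omega$ and the choice of $r_\nu$ as a first visit make $(p,r)$ and $(r,p')$ brackets. Clearly $(p',q)$ is one too. Since $p'_\omega$ differs from both $p_\omega$ and $q_\omega$, portion $\omega$ is shorter in all three. No other portion is longer.

In Step 4, each portion visits the heights of $p$ and $q$ only at its ends. Thus all $r_\omega$ have the height adjacent to that of $p$, in the direction of $q$. This is not the height of $q$, since otherwise $r=q$ and Step 2 would have applied. No portion returns to the height of $p$, so $(p,r)$ and $(r,q)$ are smaller brackets.

During the motion in Step 2, all blocks remain in their sets $\Gamma_\omega$ and share the same $z$. As the bracket is active, a zero of $\sum_\omega y_\omega$ is found by solving a linear equation on one segment. □

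## 4 Two coupling variables

**Theorem 2** *There is an absolute constant $n_0$ such that finding an exact solution of a problem in $\mathcal B(2,n_0)$ is PPAD-complete. In particular, $\mathcal P(2,n_0+2)$ is PPAD-hard, even with a bounded number of constraints per block.*

Solutions of (2) are the fixed points of the projection of $u-w(u)$ onto the box. Finding a fixed point of a self-map of a box built from rational affine operations, max and min is in PPAD [12]. It remains to prove hardness.

The idea is as follows. Some blocks have five solutions for $z$ near $0$, and their choices encode a vertex of an exponentially large grid. Moving $z$ out along one of the four half-axes and back leads to a neighbouring vertex. Other blocks evaluate the label of the edge being traversed. The two coupling equations take turns in forcing that evaluation to be correct. As a result, they can hold together only at a vertex that solves a hard problem on the grid.

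### 4.1 A problem on a grid

Consider the grid $\{0,\dots,5^p-1\}^2$, including the *dangling* edges that leave it, so that every vertex has four edges. A Boolean circuit labels the edges by $\pm1$. Downward dangling edges have label $+1$, and the other dangling edges have label $-1$. A vertex is *balanced* if the sum of its two horizontal labels equals the sum of its two vertical labels.

**Proposition 2** *Finding an unbalanced vertex is PPAD-hard.*

*Proof* The following problem is PPAD-hard [6]; see also [10, Section 3]. A circuit colours $\{0,\dots,N\}^2$, with $N$ in binary, by $1,2,3$. The left side has colour 1, the rest of the bottom side has colour 2, and the rest of the boundary has colour 3. One must find a unit square whose corners carry all three colours.

Extend the colouring to $\mathbb Z^2$, giving a new point $(i,j)$ colour 1 if $i\le0$, colour 2 if $i>0\ge j$, and colour 3 otherwise. This creates no trichromatic squares.

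Form a graph whose vertices are the midpoints of the sides of the unit squares. For each square $S$ and corner $c$ of $S$, an edge $(S,c)$ joins the midpoints of the two sides of $S$ at $c$. The map $\xi\mapsto(\xi_1+\xi_2-\frac12,\ \xi_2-\xi_1-\frac12)$ identifies this graph with the grid $\mathbb Z^2$. Put $f(S,c)=1$ if $c$ has colour 1 and $S$ has a corner of colour 2. Otherwise put $f(S,c)=0$.

If $cc'$ is the common side of $S$ and $S'$, its midpoint is balanced for $f$ exactly when

$$f(S,c)-f(S,c')=f(S',c)-f(S',c').$$

If $S$ is not trichromatic, the left side is $1$ when $(c,c')$ has colours $(1,2)$, is $-1$ for colours $(2,1)$, and is $0$ otherwise. The same holds for $S'$. Thus an unbalanced vertex gives a trichromatic square.

In the new coordinates, the squares outside $[0,N]^2$ contribute label 1 only to the edges from $(k,k)$ to $(k,k-1)$ and to $(k+1,k)$, for $k\le-1$. Take the least $p$ with $5^p=2h+1$ and $h\ge2N+4$, and restrict to $\{-h,\dots,h\}^2$. Exactly one dangling edge has label 1, namely the downward edge at $(-h,-h)$.

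Split the other $2h$ vertices of the bottom row into consecutive pairs. For each pair, change from 0 to 1 the labels of its two downward edges and of the edge joining it. This adds 1 to both sums at both vertices, so balance is unaffected. Finally, replace label 0 by $-1$ and translate the grid. □

We address vertices by the reflected Gray code. For a word $\sigma\in\{0,\dots,4\}^p$, let $\sigma^+$ be obtained by changing the first digit different from 4 according to $0\leftrightarrow1$, $2\leftrightarrow3$. Let $\sigma^-$ be obtained by changing the first nonzero digit according to $1\leftrightarrow2$, $3\leftrightarrow4$. Give the empty word rank 0, and for $\sigma=(\sigma',\sigma_p)$ put

$$\operatorname{rk}\sigma=\begin{cases}\sigma_p5^{p-1}+\operatorname{rk}\sigma'&\text{if }\sigma_p\text{ is even},\\(\sigma_p+1)5^{p-1}-1-\operatorname{rk}\sigma'&\text{if }\sigma_p\text{ is odd}.\end{cases}$$

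This is a bijection onto $\{0,\dots,5^p-1\}$, sending $0\cdots0$ to $0$ and $4\cdots4$ to $5^p-1$. Whenever $\sigma^\pm$ is defined,

$$\operatorname{rk}\sigma^\pm=\operatorname{rk}\sigma\pm(-1)^{\operatorname{rk}\sigma}.$$

For a change in $\sigma'$ this follows by induction, since $\operatorname{rk}\sigma'$ is either added to an even number or subtracted from an odd one. For a change in $\sigma_p$, the two ranks are $k5^{p-1}-1$ and $k5^{p-1}$, with $k\in\{1,3\}$ for $\sigma^+$ and $k\in\{2,4\}$ for $\sigma^-$.

A pair of words $(\sigma^1,\sigma^2)$ represents the vertex $(\operatorname{rk}\sigma^1,\operatorname{rk}\sigma^2)$. Its *edge $(i,\pm)$* leaves it along the $i$th coordinate in the direction $\pm(-1)^{\operatorname{rk}\sigma^i}$. We obtain the following property.

**(G)** Replacing $\sigma^i$ by $(\sigma^i)^\pm$ leaves the edge $(i,\pm)$ unchanged. If $\sigma^i=4\cdots4$, the edge $(i,+)$ dangles in the positive direction. If $\sigma^i=0\cdots0$, the edge $(i,-)$ dangles in the negative direction.

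### 4.2 Relays and circuit evaluation

Put $K=2p+2$ and $R=10K+6$. Call a function *elementary* if it is given by a formula with at most an absolute constant number of rational affine operations, maxima and minima. The coefficients may have polynomial bit length. For elementary $\phi_\omega$, $Y_\omega$ and $Y_0$, consider the VI in $v\in[0,9]^W$ and $z\in[-R,R]^2$ with components

$$\phi_\omega(z,v_\omega)\ \text{ for }v_\omega,\qquad Y=Y_0(z)+\sum_\omega Y_\omega(z,v_\omega)\ \text{ for }z.\tag{4}$$

Problem (4) reduces to $\mathcal B(2,n_0)$ by the usual encoding of max gates; cf. [18]. Express all maxima and minima through $\max\{0,\cdot\}$. For each occurrence $\max\{0,s\}$, introduce a variable $u\in[0,U]$ with mapping component $u-s$. Here $s$ is affine in earlier variables, and $U$ bounds all intermediate values of the formula. By induction, $u=\max\{0,s\}$ at every solution. These variables join block $\omega$, and those for $Y_0$ form one more block. Rescaling the intervals and padding the blocks gives (2).

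Our blocks are five-level versions of the relays in the Preisach model of hysteresis [17]. Let $\psi$ and $\ell$ interpolate the following table linearly.

| $v$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\psi$ | −1 | 1 | 1 | −1 | −1 | 1 | 1 | −1 | −1 | 1 |
| $\ell$ | 0 | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |

A *relay* with *trigger* $\tau(z)$ and *width* $a(z)\in[0,R]$ is the block $\phi=[R\psi(v)]_a-\tau$. Its *level* is $\ell(v)$. At a solution, $\phi>0$ forces $v=0$ and $\phi<0$ forces $v=9$. Hence

$$\begin{aligned}\tau>a&\ \Rightarrow\ \ell=4,&\qquad\ell\in(0,1)\cup(2,3)&\ \Rightarrow\ \tau=a,\\ \tau<-a&\ \Rightarrow\ \ell=0,&\ell\in(1,2)\cup(3,4)&\ \Rightarrow\ \tau=-a.\end{aligned}\tag{5}$$

We need one Boolean circuit, with inputs $\xi_{ijh}$ for $i\in\{1,2\}$, $1\le j\le p$ and $1\le h\le4$. It decodes $\sigma^i_j$ as the largest $h$ with $\xi_{ijh}=1$, or as 0 if there is none. It outputs the labels $o_{i,\pm}$ of the edges $(i,\pm)$ of the vertex represented by $(\sigma^1,\sigma^2)$, and also $\kappa=o_{1,+}o_{2,+}$. The output bits 0 and 1 stand for $-1$ and $+1$. Arrange the nodes $\nu=1,\dots,T$ so that each is the negation of an input or the NAND of two earlier nodes.

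Let $\beta(s)=\min\{1,4-s\}$. For $\ell\in[0,4]^T$ and inputs in $[0,1]$, define a target $\theta_\nu\in[0,4]$ for each node. If $\nu$ negates $\xi_{ijh}$, then $\theta_\nu=4\xi_{ijh}$. If $\nu$ is the NAND of $\nu'$ and $\nu''$, then $\theta_\nu=2\beta(\ell_{\nu'})+2\beta(\ell_{\nu''})$.

For binary $\xi$, the equations $\ell_\nu=\theta_\nu$ have a unique solution $\ell^*$. It lies in $\{0,2,4\}^T$, and $\beta(\ell^*_\nu)$ is the Boolean value of node $\nu$. As in subset-sum reductions, we combine the equations into one:

$$\mathcal E(\ell,\xi)=\sum_{\nu=1}^T10^{T+2-\nu}(\ell_\nu-\theta_\nu)=H(\ell)-L(\xi).\tag{6}$$

Here $H(\ell)=\sum_\nu H_\nu(\ell_\nu)$, where $H_\nu(s)=10^{T+2-\nu}s+\gamma_\nu(1-\beta(s))$ with $\gamma_\nu\ge0$. The affine function $L(\xi)=L_0+\sum L_{ijh}\xi_{ijh}$ has nonnegative coefficients. Thus

$$H\ge0,\qquad H(0)=0,\qquad0\le L(\xi)\le H(4,\dots,4).\tag{7}$$

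Put $\alpha_\nu=2-\nu/T$. These numbers lie in $[1,2)$ and decrease strictly.

**Proposition 3** *Let $\ell_\nu$ be the levels, at a solution, of relays with a common trigger $t$ and widths $\rho\alpha_\nu$, where $\rho>0$. Suppose that $\xi$ is binary and $|\mathcal E(\ell,\xi)|\le50$. Then $t\,\mathcal E(\ell,\xi)\ge0$. If also $|t|<\rho$, then $\ell=\ell^*$ and $\mathcal E(\ell,\xi)=0$.*

*Proof* There is nothing to prove if $\ell=\ell^*$. Otherwise let $\nu$ be the first index where they differ. Then $\theta_\nu=\ell^*_\nu\in\{0,2,4\}$, and (6) gives

$$0<|\ell_\nu-\theta_\nu|\le\tfrac12+\tfrac49<1.$$

If $\ell_\nu>\theta_\nu$, then (5) gives $t=\rho\alpha_\nu\ge\rho$. All later relays have smaller width, so their level is 4. Every term of (6) is then nonnegative, and $\mathcal E>0$. Symmetrically, $\ell_\nu<\theta_\nu$ gives $t\le-\rho$ and $\mathcal E<0$. □

### 4.3 The reduction

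Let $\Lambda_c(s)=\min\{1,\max\{0,c+1-|s|\}\}$. It equals 1 for $|s|\le c$ and 0 for $|s|\ge c+1$. Define the elementary functions

$$r=\max\{5,|z_1|,|z_2|\},\qquad b=\max\{0,\tfrac12-\|z\|_\infty\},$$

$$t=\big[\tfrac12|z_1+z_2|-\tfrac12|z_1-z_2|\big]_2=\operatorname{sgn}(z_1z_2)\min\{|z_1|,|z_2|,2\},$$

$$\lambda_k=\Lambda_5(r-10k),\qquad\rho_k=\Lambda_6(r-10k),\qquad\chi=\Lambda_{10K-3}(r).$$

*Memory.* For $i\in\{1,2\}$ and $1\le j\le p$, take a relay with trigger $z_i$, width $a_j=20j+10$ and level $s_{ij}$. Define two readings of the memory:

$$\begin{aligned}\xi^0_{ijh}&=\min\{1,\max\{0,s_{ij}-h+1\}\},\\ \xi^1_{ijh}&=\min\big\{\xi^0_{ijh},\ 1-\Lambda_7\big(z_i+(-1)^ha_j\big)\big\}.\end{aligned}$$

We call the last entry of the second minimum the *mask*.

*Copies of the circuit.* For $k=0,\dots,K$, take $T$ relays with widths $\rho_k\alpha_\nu$, levels $\ell^k_\nu$ and common trigger

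$$\tau_k=t-3\big(1-\Lambda_{10}(r-10k)\big).$$

By (5), $\ell^k=0$ if $|r-10k|\ge11$. Let $o^k_{i,\pm}$ and $\kappa^k$ be the values of $2\beta(\ell^k_\nu)-1$ at the output nodes. For $k=K+1$, use the labels of the dangling edges: $o^{K+1}_{2,-}=1$, and the other three equal $-1$.

*Coupling.* Put

$$\begin{aligned}E^0&=\sum_{k\text{ even}}H(\ell^k)-L(\xi^0),\\ E^1&=\sum_{k\text{ odd}}H(\ell^k)-L_0\chi-\sum L_{ijh}\min\{\xi^1_{ijh},\chi\},\\ o&=\sum_{k=0}^{K+1}\ \sum_{i,\pm}\big[5o^k_{i,\pm}\big]_{\min\{5\lambda_k,\ \max\{0,\pm z_i\}\}},\qquad\tilde t=t-[\kappa^0]_b,\end{aligned}$$

where the first two sums over $k$ are restricted to $0\le k\le K$. Finally, let

$$Y=\big(-E^0-E^1-2\tilde t,\ \ E^1+\tilde t-o\big).\tag{8}$$

Each term depends on $z$ and at most one relay, and each relay occurs in a bounded number of terms. We have therefore constructed an instance of (4) in polynomial time. At most two of the $\lambda_k$ are nonzero, so $|o|\le20$. Also $|\tilde t|\le5/2$.

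Together with Proposition 2, the next result completes the proof of Theorem 2.

**Proposition 4** *At every solution, the levels $s_{ij}$ are integers, and the two words they form represent an unbalanced vertex.*

*Proof* Fix a solution, and let $\pi\in\{0,1\}$ denote a parity.

*1. If $|t|<2$ and $\rho_k>0$ for a copy $k$ of parity $\pi$, then $\tau_k=t$, $\xi^\pi$ is binary, and $E^\pi=\mathcal E(\ell^k,\xi^\pi)$.*

We have $|r-10k|<7$. So $\tau_k=t$, the other copies of parity $\pi$ have all levels zero, and $\chi=1$ if $\pi=1$. This proves the formula for $E^\pi$.

Since $|t|<2$, any coordinate with $|z_i|\ge5$ satisfies $|z_i|=r$. By (5), a fractional $\xi^0_{ijh}$ requires $z_i+(-1)^ha_j=0$. For $\pi=0$ this is impossible, because $r$ would be an odd multiple of 10. For $\pi=1$ it makes the mask zero. Moreover, for $\pi=1$ no mask is fractional. Such a mask would give $7<|r-a_j|<8$, whereas $r$ is within 7 of an odd multiple of 10.

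*2. If $|t|=2$ or $|E^\pi|\le50$, then $tE^\pi\ge0$.*

Under the hypotheses of item 1, this is Proposition 3. Otherwise either $t=0$, or all widths in the copies of parity $\pi$ are smaller than $|t|$. Consider the latter case.

If $t<0$, these copies have all levels zero because $\tau_k\le t$. Hence $E^\pi\le0$. If $t>0$ and some copy of parity $\pi$ has $|r-10k|\le10$, then $\tau_k=t$ and $\ell^k=(4,\dots,4)$. Hence $E^\pi\ge0$ by (7). If there is no such copy, then $\pi=1$ and $r>10K$. In that case $\chi=0$, and again $E^1\ge0$.

*3. The point $z$ is interior to $[-R,R]^2$.*

Suppose that $r=R$. Then $E^1=0$, $\tilde t=t$, $\lambda_{K+1}=1$, and all other $\lambda_k$ vanish. Thus

$$Y=\big(-E^0-2t,\ \ t+[z_2]_5+\min\{5,|z_1|\}\big).$$

A positive $i$th component of $Y$ forces $z_i=-R$, and a negative one forces $z_i=R$. Each of the following cases contradicts this.

- If $z_2\ge-2$, then $|z_1|=R$ or $z_2=R$. The second component is at least 1.
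- If $z_2<-2$ and $|z_1|\ge2$, then $t=-2\operatorname{sgn}z_1$. By item 2, the first component has the sign of $z_1$.
- If $z_2<-2$ and $|z_1|<2$, then $z_2=-R$. The second component is negative.

*4. Every copy with $\lambda_k>0$ evaluates the circuit correctly.*

By item 3, $Y=0$. That is,

$$E^0=-o-\tilde t,\qquad E^1=o-\tilde t.\tag{9}$$

Thus $|E^\pi|\le50$ for both parities, and item 2 gives $t\tilde t\le0$. As $|\tilde t-t|\le b$, it follows that $|t|\le b\le\frac12$.

If $k\le K$ and $\lambda_k>0$, then $\rho_k=1$. By item 1 and Proposition 3, copy $k$ is correct for the reading of its parity $\pi$, and $E^\pi=0$. At least one such copy exists, since $r<R$.

*5. We have $\|z\|_\infty<\frac12$.*

Otherwise $b=0$, so $t=\tilde t=0$. Then $z$ lies on a half-axis, say $\pm z_i>0$ with the other coordinate zero. Item 4 and (9) give

$$0=o=\sum_ko^k_{i,\pm}\min\{5\lambda_k,|z_i|\}.$$

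Hence two consecutive indices $k,k+1$ have positive $\lambda$ and opposite outputs. We show that their outputs are in fact equal.

We have $10k+4<r<10k+6$. By (5), all memory levels are integers. They form words $\sigma^1,\sigma^2$, and the even copy reads these words.

If $k=K$, then $|z_i|>a_p$. So $\sigma^i=4\cdots4$ if $z_i>0$, and $\sigma^i=0\cdots0$ if $z_i<0$. By (G), $o^K_{i,\pm}=o^{K+1}_{i,\pm}$.

If $k<K$, the odd copy reads the same words unless $\big||z_i|-a_j\big|\le7$ for some $j$, which is then unique. In that case $|z_i|>a_{j'}$ for all $j'<j$. If $z_i>0$, the earlier digits of $\sigma^i$ are 4, and the mask can only change digit $j$ from 1 to 0 or from 3 to 2. If $z_i<0$, the earlier digits are 0, and the mask can only change digit $j$ from 2 to 1 or from 4 to 3. Thus the odd copy reads $\sigma^i$ or $(\sigma^i)^\pm$, and reads the other word unchanged. By (G), the two outputs agree.

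*6. The vertex is unbalanced.*

Now $r=5$, $b>0$ and $\lambda_0=\lambda_1=1$. The memory levels are integers and all masks equal 1. Copies 0 and 1 therefore read the same vertex, and $E^0=E^1=0$. By (9), $\tilde t=o=0$. Hence $t=\kappa b\ne0$, so $\operatorname{sgn}(z_1z_2)=\kappa$, and

$$o_{1,\operatorname{sgn}z_1}|z_1|+o_{2,\operatorname{sgn}z_2}|z_2|=0.\tag{10}$$

Suppose that the vertex is balanced. If $\kappa=1$, then $o_{1,+}=o_{2,+}$ and $o_{1,-}=o_{2,-}$. If $\kappa=-1$, then $o_{1,+}=o_{2,-}$ and $o_{1,-}=o_{2,+}$. In both cases the two terms of (10) are nonzero and have the same sign, a contradiction. □

### 4.4 Stochastic Nash games

Consider the games of [16, Section 3.2], in which player $i$ solves

$$\min_{q^i,z^i}\ I^i(z)+\mathcal R\big((f^i_\omega(q_\omega))_\omega\big)\quad\text{s.t.}\quad A_\omega q_\omega+B_\omega z\le d_\omega\ \text{ for all }\omega.\tag{11}$$

A *variational equilibrium* solves the VI on the shared feasible set whose mapping collects the players' partial subgradients. We take an even number of equally likely scenarios and $\mathcal R=(1-\eta)\mathbb E+\eta\,\mathrm{AVaR}_{1/2}$, where $\mathrm{AVaR}_{1/2}$ is the mean of the larger half of the costs.

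**Corollary 1** *For every fixed rational $\eta\in(0,1]$, finding a variational equilibrium of (11) is PPAD-hard. This holds for two players with scalar $z^i$, quadratic costs, and a bounded number of variables and constraints per scenario, even if the VI mapping for $\eta=0$ is affine and strongly monotone.*

*Proof* We tie the players' variables together by a shared constraint, as in [4,9]. Write an instance from Theorem 2 in the form (1), with $F_\omega(x)=\bar M_\omega x+\bar c_\omega$. We may assume that $G(z)=z$, by transferring $G(z)-z$ to the copy of $z$ in the first block.

Take $I^i=\frac12(z^i)^2$ and $2W$ scenarios. For $\omega>W$, each player has one variable, fixed at zero, with cost $\frac12(q^i_\omega)^2$. For $\omega\le W$, impose $q^1_\omega=q^2_\omega$ and $(q^1_\omega,z)\in K_\omega$, and put

$$\begin{aligned}f^1_\omega&=2W\big(\tfrac12\|q^1_\omega\|^2+\langle q^1_\omega,U_\omega q^2_\omega+u_\omega\rangle\big)+C,\\ f^2_\omega&=2W\big(\tfrac12\|q^2_\omega\|^2-\langle q^1_\omega,U_\omega q^2_\omega\rangle\big)-C.\end{aligned}$$

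For $\eta=0$, the cross terms form a skew-symmetric matrix, so the mapping is strongly monotone.

Choose $C$ so that $f^1_\omega>0>f^2_\omega$ on the feasible set for all $\omega\le W$. Then $\mathcal R$ is differentiable at both cost vectors. It gives these scenarios the weight $(1+\eta)/(2W)$ for player 1 and $(1-\eta)/(2W)$ for player 2. On $q^1_\omega=q^2_\omega=x$, only the sum of the two partial gradients enters the VI. This sum is

$$2x+\big((1+\eta)U_\omega-(1-\eta)U_\omega^\top\big)x+(1+\eta)u_\omega.$$

It equals $F_\omega(x)$ for

$$U_\omega=\frac{\bar M_\omega+\bar M_\omega^\top-4I}{4\eta}+\frac{\bar M_\omega-\bar M_\omega^\top}{4},\qquad u_\omega=\frac{\bar c_\omega}{1+\eta}.$$

Thus every variational equilibrium gives a solution of (1). □

## 5 Decomposition algorithm for perturbed data and its analysis

The reduction relies on exact cancellations in (6). We now show that hardness does not survive perturbation in the sense of smoothed analysis [20].

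Fix $m$ and $n$. Let all entries of $M_\omega,N_\omega,C_\omega,c_\omega,Q,e$ in (2) be independent Gaussian variables with arbitrary means in $[-1,1]$ and standard deviation $\varsigma\in(0,1]$. We count real arithmetic operations, comparisons and roundings.

A *pattern* declares each coordinate of a vector to be 0, 1 or free. Almost surely all principal submatrices of each $M_\omega$ are invertible. A pattern for $x_\omega$, together with the equations $w_i=0$ for its free coordinates, then determines $x_\omega$ as an affine function of $z\in\mathbb R^m$. The same is true of $w_\omega$ and of $y_\omega=C_\omega x_\omega$. The pattern is *valid* at $z$ if $x_\omega(z)$ solves the block. The set of such $z$ is convex. A choice of patterns for all blocks gives the *reduced mapping*

$$g(z)=Qz+e+\sum_\omega y_\omega(z).$$

The algorithm combines dynamic programming over rounded sums, as in [19], with increasing precision, as in [2].

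**Algorithm 2 (Decomposition with rounded responses)**

For $D=2,4,8,\dots$ and each $\bar z\in D^{-1}\mathbb Z^m\cap[0,1]^m$:

1. **Subproblem solution:** For each block, list the patterns valid on the whole box $\|z-\bar z\|_\infty\le2/D$. Round the $m(m+1)$ coefficients of each corresponding $y_\omega$ down to multiples of $D^{-3}$.
2. **Master program:** Adding one block at a time, list all attainable sums of rounded coefficient vectors. Keep one representative choice of patterns for each sum.
3. For each final representative and each pattern for $z$, solve $g_i(z)=0$ for the free coordinates, using the unrounded $g$ and skipping singular systems. Stop if the resulting point solves the VI.

**Theorem 3** *Fix $m$ and $n$. Under the Gaussian model above, for every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 returns an exact solution within a number of operations polynomial in $W$, $1/\varsigma$ and $1/\delta$.*

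There are exponentially many choices of patterns, so we cannot take a union bound over them. Nor is there an objective function that singles out one solution. Instead, we show that polynomially many directions suffice to move the data to an instance with *some* well-conditioned solution. The following observation turns this into a probability bound.

**Proposition 5** *Let $\mathbb P$ be a Gaussian law with covariance $\varsigma^2I$, and let $J$ be a positive integer. If a Borel set $S$ is disjoint from $S+sd$ for all $s\in[J^{-2},J^{-1}]$, then $\mathbb P(S)\le(1+\|d\|/\varsigma)/J$.*

*Proof* The sets $S+jJ^{-2}d$, for $0\le j<J$, are pairwise disjoint. A translation by $v$ changes a Gaussian probability by at most $\|v\|/\varsigma$. Hence $1\ge J\big(\mathbb P(S)-\|d\|/(J\varsigma)\big)$. □

*Proof of Theorem 3* Below, "polynomial" refers to $W$, $1/\varsigma$ and $1/\delta$, and constants may depend on $m$ and $n$. All sets considered are semialgebraic, hence measurable.

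*1. Bounded coefficients.* A row of a principal submatrix of $M_\omega$ lies within $\varepsilon$ of the span of the other rows with probability at most $\varepsilon/\varsigma$. A union bound over the $O(W)$ submatrices therefore bounds all their inverses. Chebyshev's inequality bounds the data. We obtain a polynomial $L\ge1$ such that the following event $\mathcal A$ has probability at least $1-\delta/4$: all data are bounded by $L$, and for all patterns the functions $x_\omega,w_\omega,y_\omega,g$ are $L$-Lipschitz and have coefficients bounded by $L$.

*2. Few coordinates are nearly degenerate.* Write (2) as $w=\mathbf Mu+q$, with $u=(x,z)$. At a solution, define the *margin* of coordinate $i$ as

$$\max\big\{|w_i|,\ \min\{u_i,1-u_i\}\big\}.$$

Let $\eta=J^{-2}$, where $J\ge4$ is chosen below. Condition on $\mathbf M$, with entries bounded by $L$.

Fix $m+1$ block coordinates and patterns for the blocks containing them. In these blocks, let $\xi_i=x_i$ for a free coordinate and $\xi_i=w_i$ otherwise. The block equations give

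$$\xi=\mathsf B^{-1}(c+Nz+\text{const}),$$

where $c$ and $N$ stack the corresponding $c_\omega$ and $N_\omega$. The matrix $\mathsf B$ is block diagonal, its columns are unit vectors or negated columns of the $M_\omega$, and $\|\mathsf B\|\le nL$.

Since $z\in\mathbb R^m$, some linear combination of the $m+1$ chosen entries of $\xi$ does not depend on $z$. Its coefficient vector can be taken of norm one and depends only on $\mathbf M$. The combination is Gaussian, with standard deviation at least $\varsigma/(nL)$. If all the chosen margins are below $\eta$, each chosen entry is within $\eta$ of 0 or 1. This has probability $O(L\eta/\varsigma)$.

Thus, outside an event of probability $O(W^{m+1}L\eta/\varsigma)$, every solution has at most $m$ block coordinates with margin below $\eta$. Counting those of $z$, it has at most $2m$ such coordinates.

*3. Some solution has all margins at least $\eta$.* Take a solution with at most $2m$ margins below $\eta$. For each of these coordinates, move $u_i$ at unit speed towards $\frac12$ if $0<u_i<1$. Otherwise move $w_i$ at unit speed, upwards if $u_i=0$ and downwards if $u_i=1$. Keep all other entries of $u$ and $w$ fixed.

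Then $q=w-\mathbf Mu$ moves with a constant velocity $d$, which is a signed sum of at most $2m$ unit vectors and columns of $\mathbf M$. For all $s\in[\eta,\frac14]$, the problem with data $q+sd$ has a solution with all margins at least $\eta$.

There are $O(W^{2m})$ possible vectors $d$, each of polynomial norm. For each of them, let $S_d$ consist of those $q$ that have no such solution although $q+sd$ has one for all $s\in[\eta,\frac14]$. Proposition 5 applies to $S_d$. A polynomial choice of $J$ makes the total failure probability in items 2 and 3 at most $\delta/2$.

*4. Some solution is also well conditioned.* For a solution with positive margins, let $I$ be the set of free coordinates of $z$. Let $X$ be the $I\times I$ submatrix of the Jacobian of its reduced mapping. Call the solution *$\gamma$-regular* if all its margins are at least $\eta/2$ and the least singular value of $X$ is at least $\gamma$. The last condition is void if $I=\emptyset$.

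Condition on all data except $(Q,e)$. Suppose that $\mathcal A$ holds, and take a solution from item 3. If $I=\emptyset$, it is already regular. Otherwise write $X=O_0P$, with $O_0$ orthogonal and $P$ positive semidefinite. From a fixed finite net of orthogonal matrices, choose $O$ within $\frac12$ of $O_0$ in operator norm. For every $s>0$, the least singular value of $X+sO$ is at least $s/2$. Extend $O$ by zeros to an $m\times m$ matrix. From a fixed grid of $O((L/\eta)^m)$ points of $[0,1]^m$, choose $\hat z$ with $\|\hat z-z\|\le\eta/(4L)$.

Move $(Q,e)$ with velocity $d=(O,-O\hat z)$. This replaces $g$ by $g+sO(\,\cdot-\hat z)$. At $z$, the components of the new mapping indexed by $I$ have norm at most $s\eta/(4L)$. They therefore vanish at a point $z'$ that agrees with $z$ outside $I$ and satisfies $\|z'-z\|\le\eta/(2L)$. The components of $g$ outside $I$ are unchanged as functions. By the Lipschitz bounds, $z'$ gives an $(s/2)$-regular solution of the new problem.

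There are polynomially many such $d$, each of bounded norm. Let $\gamma=1/(2J_1^2)$, and apply Proposition 5 with the integer $J_1$, as in item 3. For a polynomial choice of $J_1$, the additional failure probability is at most $\delta/4$. Altogether, with probability at least $1-\delta$, the event $\mathcal A$ holds and a $\gamma$-regular solution exists.

*5. Termination.* Let $z$ and $g$ belong to such a solution. Let $D$ exceed a sufficiently large polynomial in $W$, $L$, $1/\eta$ and $1/\gamma$, and take a grid point with $\|\bar z-z\|_\infty\le1/D$. The margins ensure that the solution's patterns are listed in Step 1. The representative with the same rounded sum has a reduced mapping $\hat g$ whose coefficients are within $WD^{-3}$ of those of $g$.

With the solution's pattern for $z$, the system in Step 3 is therefore nonsingular. Its solution $z'$ satisfies

$$\|z'-z\|=O(WD^{-3}/\gamma)\le1/D.$$

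Thus $z'$ lies in the box on which the representative's patterns are valid. For large $D$, both $\|z'-z\|$ and $\|\hat g(z')-g(z)\|$ are below $\eta/2$. So the free coordinates of $z'$ remain in $(0,1)$, and the other components of $\hat g(z')$ have the required signs. The algorithm stops with an exact solution.

On $\mathcal A$, each list in Step 2 has $O\big((WLD^3)^{m(m+1)}\big)$ entries. The total work is therefore polynomial. □

## 6 Concluding remarks

For affine VIs with bounded blocks of fixed dimension, one coupling variable can always be handled in polynomial time. Two cannot, unless every problem in PPAD is polynomially solvable. Under the same proviso, no choice of cuts, regularization or master program gives an exact polynomial-time method for the variational equilibria of the risk-averse games considered in [16]. For box constraints, Theorem 3 shows that the obstruction is sensitive to perturbation.

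We have not optimized the block size $n_0$ or the degrees of the polynomials. The hard instances use coefficients of exponential magnitude, although of polynomial bit length. Corollary 1 uses shared constraints and concerns variational equilibria rather than arbitrary generalized Nash equilibria. Theorem 3 is proved only for the box form (2), and its extension to the general constraints of (1) remains open.
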